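# Which Weights Satisfy the Matroid Exchange Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two disjoint bases of a matroid define two exchange graphs. Csáji, Király and Yokoi proved that, for the 0/1 weights given by a linear order, the heaviest perfect matching in one graph weighs at least as much as the lightest in the other. We ask which other weights have this property. We let the weight of a pair be an arbitrary real function of the labels of its two elements, where labels may repeat. Up to scaling and additive terms, the inequality holds in all matroids only for linear orders and for functions with at most two distinct rows or at most two distinct columns. Every other function fails in a planar graphic matroid of rank at most 7, and we determine its worst violation per unit of rank up to an absolute constant factor. For majority voting with at most $t$ disjoint tied pairs between the bases, we prove that the violation is at most $\lfloor t/2\rfloor$, and that this is tight.

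## 1 Introduction

A matching is *popular* if no other matching beats it in a vote among the agents. When an agent may have several partners, one must say how the agent compares two sets of partners. Brandl and Kavitha [3] let the agent pair the elements of the two sets and vote on each pair. Kamiyama [12] extended this to matroid constraints, where only exchangeable elements may be paired.

Exchangeability depends on the set from which one starts. Two disjoint bases $A$ and $B$ of a matroid $(S,\mathcal I)$ have two *exchange graphs*,

$$E_A=\{ab\in A\times B: A-a+b\in\mathcal I\},\qquad E_B=\{ab\in A\times B: B+a-b\in\mathcal I\}.$$

Each has a perfect matching [4]. In a base orderable matroid they have a common one, but this fails already in the graphic matroid of $K_4$ (see [2, 4]). It is therefore conceivable that each base beats the other under all of its own pairings. Csáji, Király and Yokoi [9] showed that this cannot happen with strict preferences. Extending their earlier result on optimal bases [8], they proved

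$$\max\{w(N): N\text{ a perfect matching in }E_A\}\ \ge\ \min\{w(N): N\text{ a perfect matching in }E_B\}\tag{1}$$

when $w(ab)$ is the indicator of $a\prec b$ in a linear order. We call (1) the *exchange inequality*. It implies that popular solutions are also *defendable*, and it is the step that extends the maximum popular matching algorithm to all matroids.

In this paper, we ask what can replace the linear order in (1). Natural candidates include ties, partial orders, and votes that reflect the intensity of a preference.

To cover all of these, let $P$ and $Q$ be nonempty sets of labels, and let $w:P\times Q\to\mathbb R$ be a *weight function*. A *labelling* $\ell$ maps $A$ to $P$ and $B$ to $Q$, not necessarily injectively, and defines $w(ab)=w(\ell(a),\ell(b))$. We call $w$ *universal* if (1) holds for every matroid, every pair of disjoint bases and every labelling.

Two weight functions are *equivalent* if they differ by a function of the form $f(p)+g(q)$. Such a change shifts both sides of (1) equally. Writing $[\,\cdot\,]$ for the indicator of a statement, we call $w$

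- *ordinal* if it is equivalent to $c\,[q\in Q_p]$, where $c\ge0$ and the sets $Q_p\subseteq Q$ $(p\in P)$ form a chain;
- *two-class* if it is equivalent to a function with at most two distinct rows or at most two distinct columns;
- *standard* if it is ordinal or two-class.

Ordinal functions are universal by [9]. Two-class functions are universal because of the multiple exchange theorem of Greene, Brylawski and Woodall [5, 10, 17]. Our main result is that there are no others.

**Theorem 1.** *For a function $w:P\times Q\to\mathbb R$, the following are equivalent.*

1. *$w$ is universal.*
2. *Inequality (1) holds for all labelled pairs of disjoint bases in planar graphic matroids of rank at most 7.*
3. *$w$ is ordinal or two-class.*

The matroid of $K_4$ alone does not suffice in item 2. The main idea of the proof is that a copy of $K_4$, attached by a 2-sum, can behave exactly like an element with a new label. We create new labels in this way until one more copy of $K_4$ violates (1).

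The theorem has a quantitative form. The *gap* of a labelled pair of bases is the right side of (1) minus the left side. Let $\operatorname{viol}(w)$ be the supremum of the gap divided by the rank, over all labelled pairs of nonempty disjoint bases. Let $\operatorname{dist}(w)$ be the infimum of $\|w-u\|_\infty$ over standard functions $u$. Both may be infinite.

**Theorem 2.** *There is an absolute constant $C$, independent of $P$ and $Q$, such that every weight function satisfies*
$$\operatorname{dist}(w)/C\le \operatorname{viol}(w)\le 2\operatorname{dist}(w).$$

These results determine which voting rules can be used in place of a linear order. Suppose, for example, that elements receive grades from a partially ordered set, that grades may repeat, and that the agent abstains on equal or incomparable grades. Then (1) always holds if and only if the grades form a semiorder with no chain of four elements. In particular, it holds for weak orders with three indifference classes, and can fail with four. For general weak orders, we prove the following extension of the theorem of [9], which is the case $t=0$.

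**Theorem 3.** *Let $A$ and $B$ be disjoint bases of a matroid with a weak order on its ground set. Let $w(ab)$ be $1$ if $a\prec b$, $-1$ if $a\succ b$, and $0$ if they are tied. Let $t$ be the maximum number of disjoint tied pairs in $A\times B$. Then the gap is at most $\lfloor t/2\rfloor$. For every $k\ge1$, there is a planar graphic example of rank $2k+1$ with $t=2k$ and gap $k$.*

To our knowledge, the converse of the theorem of [9] has not been studied. Later work on two-sided popularity with matroid constraints treats maximum-weight solutions and keeps linear orders in its positive results [7]. Partial orders [13] and integral skew-symmetric comparisons [6] have been treated in the one-sided model. There each voter has rank one, so the two exchange graphs coincide. Oki and Schwarcz [14] generalize the multiple exchange theorem in a different direction: their results concern exchangeable subsets rather than weights of pairings.

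Section 2 collects the known exchange theorems and basic facts on weight functions. Section 3 derives the consequences of Theorem 1 for voting rules. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

## 2 Exchange graphs and weight functions

For background on matroids and matchings, see [15, 16]. A *base pair* is a matroid together with an ordered pair $(A,B)$ of nonempty disjoint bases. We use three known exchange theorems.

**Proposition 4.** *Let $A$ and $B$ be bases of a matroid.*

*(a) (Brualdi [4].) There is a bijection $\sigma:A\setminus B\to B\setminus A$ such that $A-a+\sigma(a)$ is a base for every $a\in A\setminus B$.*

*(b) (Greene, Brylawski, Woodall [5, 10, 17].) For every $A_1\subseteq A\setminus B$ there is $B_1\subseteq B\setminus A$ such that $(A\setminus A_1)\cup B_1$ and $(B\setminus B_1)\cup A_1$ are bases.*

*(c) (Csáji, Király, Yokoi [9, Theorem 1].) If $A$ and $B$ are disjoint and $\prec$ is a linear order on the ground set, then (1) holds for $w(ab)=[a\prec b]$.*

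We view a weight function as a possibly infinite matrix. A *row difference* is a function $w(p,\cdot)-w(p',\cdot)$, and a *column difference* is defined likewise. A *cross difference* is a number
$$w(p,q)+w(p',q')-w(p,q')-w(p',q).$$
Passing to an equivalent function preserves cross differences, and changes each row or column difference by a constant. To *normalize at* $(p_0,q_0)$ is to pass to the equivalent function that vanishes on row $p_0$ and column $q_0$.

**Lemma 5.** *The following are equivalent.*

*(a) $w$ is ordinal.*

*(b) For some $c\ge0$, all cross differences lie in $\{0,c,-c\}$.*

*(c) Every row difference and every column difference takes at most two values.*

*Proof.* The difference of the indicators of two nested sets takes values in $\{0,1\}$ or in $\{0,-1\}$, so (a) implies (b). Three distinct reals cannot have equal pairwise distances, so (b) implies (c).

Assume (c), and normalize at any $(p_0,q_0)$. Each row and each column now takes at most one nonzero value. Write each nonzero row as $c_p\mathbf 1_{S_p}$, and consider two such rows $p,p'$.

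If $S_p$ and $S_{p'}$ meet, a common column shows that $c_p=c_{p'}$. The two sets are then nested, since otherwise the row difference takes the values $0,c_p,-c_p$. If the sets are disjoint, the row difference takes the values $0,c_p,-c_{p'}$, so $c_p=-c_{p'}$.

Thus all $|c_p|$ have a common value $c$. Rows of the same sign have nested supports, and rows of opposite signs have disjoint supports. Let $U$ be the union of the supports of the negative rows, and add $c\mathbf 1_U$ to every row. The rows become $c$ times the indicators of the sets $U\setminus S_p$, $U$ and $U\cup S_p$, for negative, zero and positive rows respectively. These sets form a chain. ∎

In particular, the standard functions are closed under transposition and under multiplication by any real number.

**Lemma 6.** *Every standard function is universal.*

*Proof.* Fix a labelled base pair. Suppose first that $w(p,q)=c[q\in Q_p]$ with $c\geq 0$ and with the $Q_p$ forming a chain. List $A$ so that the sets $B_a=\{b:\ell(b)\in Q_{\ell(a)}\}$ decrease. For each $b$, the elements $a$ with $b\in B_a$ form an initial segment of the list. Insert $b$ between this segment and the rest of $A$. This gives a linear order in which $a\prec b$ exactly when $b\in B_a$, and Proposition 4(c) applies.

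Suppose next that $w$ has at most two distinct rows. Let $A_1\subseteq A$ consist of the elements whose label gives the first row, and take $B_1$ from Proposition 4(b). Apply Proposition 4(a) to $A$ and each of the two new bases. We obtain a perfect matching in $E_A$ that matches $A_1$ to $B_1$ and $A\setminus A_1$ to $B\setminus B_1$. Starting from $B$ gives such a matching in $E_B$, and the two matchings have equal weight. The case of two columns is symmetric. ∎

## 3 Voting rules and popularity

### 3.1 Consistent rules

We recall the model of [9], allowing more general votes. A *voting rule* on a set $T$ of grades is a function $\varphi:T\times T\to\mathbb R$ with $\varphi(s,t)=-\varphi(t,s)$. It gives the number of votes cast for grade $s$ against grade $t$. If $T$ is partially ordered, its *majority rule* is $\varphi(s,t)=[s\succ t]-[s\prec t]$.

An agent has a matroid $(S,\mathcal I)$ and a grading $\ell:S\to T$. For $I,J\in\mathcal I$, a *feasible pairing for $(I,J)$* is a matching $N$ between $I\setminus J$ and $J\setminus I$ with the following properties:

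- $|N|=\min\{|I\setminus J|,|J\setminus I|\}$;
- $I-a+b\in\mathcal I$ for each $ab\in N$, where $a\in I\setminus J$;
- $N$ covers each $b\in J\setminus I$ with $I+b\notin\mathcal I$, and each $a\in I\setminus J$ with $J+a\notin\mathcal I$.

Taking the minimum over feasible pairings, put
$$\operatorname{vote}(I,J)=|I|-|J|+\min_N\sum_{ab\in N}\varphi(\ell(a),\ell(b)).$$

In a two-sided instance, each side is a direct sum of agents' matroids, and the votes of all agents are added. A common independent set $I$ is *popular* if the total of $\operatorname{vote}(I,J)$ is nonnegative for every common independent set $J$. It is *defendable* if the total of $\operatorname{vote}(J,I)$ is nonpositive for every such $J$.

We call $\varphi$ *consistent* if
$$\operatorname{vote}(I,J)+\operatorname{vote}(J,I)\le0\tag{2}$$
for all matroids, all gradings and all independent sets $I,J$. Gradings need not be injective. If every agent uses a consistent rule, then every popular set is defendable. Example 20 below shows that this implication can fail otherwise.

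**Lemma 7.** *A voting rule is consistent if and only if it is an ordinal function on $T\times T$.*

*Proof.* For disjoint bases $A,B$, the feasible pairings in the two directions are the perfect matchings of $E_A$ and $E_B$. Hence the left side of (2) is the gap for the weight function $-\varphi$.

For general $I,J$, we use the reduction in [9, Section 4], which does not involve the preferences. Assume $|I|\le|J|$, and choose $D\subseteq J\setminus I$ such that $I\cup D$ is independent of size $|J|$. Restrict to $I\cup J$, contract $(I\cap J)\cup D$, and truncate to rank $|I\setminus J|$. In the resulting matroid, $I'=I\setminus J$ and $J'=J\setminus(I\cup D)$ are disjoint bases. Perfect matchings of $E_{I'}$ and $E_{J'}$ are feasible pairings for $(I,J)$ and $(J,I)$, respectively. Therefore
$$\operatorname{vote}(I,J)+\operatorname{vote}(J,I)\le\text{the gap of }(I',J')\text{ for }-\varphi,\tag{3}$$
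where the gap is $0$ if $I'$ is empty.

So $\varphi$ is consistent if and only if $-\varphi$ is universal. By Theorem 1, this means that $\varphi$ is standard. In a two-class function, either all row differences or all column differences take at most two values. For a skew-symmetric function each of these conditions implies the other, so Lemma 5 shows that a standard voting rule is ordinal. ∎

### 3.2 Partial orders and preference intensities

Write $\mathbf i+\mathbf j$ for the disjoint union of two chains with $i$ and $j$ elements. A *semiorder* is a partial order with no induced $\mathbf 2+\mathbf 2$ or $\mathbf 3+\mathbf 1$.

**Corollary 8.** *The majority rule of a partially ordered set is consistent if and only if the set is a semiorder with no chain of four elements.*

*Proof.* By skew-symmetry, the cross differences are the cyclic sums
$$\varphi(s_1,s_2)+\varphi(s_2,s_3)+\varphi(s_3,s_4)+\varphi(s_4,s_1),$$
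where the grades need not be distinct. Suppose that such a sum is at least 2. If three terms equal 1, we have a chain of four elements. Otherwise two terms equal 1 and two equal 0. By transitivity, the grades then induce $\mathbf 3+\mathbf 1$ if the positive terms are cyclically adjacent, and $\mathbf 2+\mathbf 2$ if they are not. Hence, if these three orders are excluded, all cross differences lie in $\{0,1,-1\}$.

Conversely, each of the three orders gives a cyclic sum equal to 2. Each also contains a three-element chain or $\mathbf 2+\mathbf 1$, which gives a cyclic sum equal to 1. Both directions now follow from Lemmas 5 and 7. ∎

Consistent rules with many grades do exist, but they must allow several votes on one pair. Let $\operatorname{round}(z)$ be the integer nearest to $z$.

**Corollary 9.** *A voting rule on a finite set $T$ is consistent if and only if*
$$\varphi(s,t)=u(s)-u(t)+c\cdot\operatorname{round}\bigl(x(s)-x(t)\bigr)$$
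*for some $c\in\mathbb R$ and $u,x:T\to\mathbb R$, where no difference $x(s)-x(t)$ lies in $\mathbb Z+\frac12$.*

*Proof.* With braces denoting fractional parts,
$$\operatorname{round}(x(s)-x(t))=\lfloor x(s)+\tfrac12\rfloor-\lfloor x(t)\rfloor-\bigl[\{x(t)\}>\{x(s)+\tfrac12\}\bigr].$$
So every rule of the stated form is ordinal.

Conversely, let $\varphi$ be ordinal. Fix a grade $s_0$ and put $u(s)=\varphi(s,s_0)$. Then $\psi(s,t)=\varphi(s,t)-u(s)+u(t)$ is skew-symmetric and normalized at $(s_0,s_0)$. By the proof of Lemma 5, each nonzero row of $\psi$ is $c$ or $-c$ times an indicator, and the positive rows have nested supports. Let $T_+$ and $T_-$ index the positive and negative rows. By skew-symmetry, positive rows are supported in $T_-$.

As in the proof of Lemma 6, there is an injection $y:T_+\cup T_-\to(0,\frac14)$ such that, for $s\in T_+$ and $t\in T_-$, we have $y(s)>y(t)$ exactly when $\psi(s,t)=c$. Set $x=y+\frac14$ on $T_+$, $x=y-\frac14$ on $T_-$, and $x=0$ elsewhere. Then $\psi(s,t)=c\cdot\operatorname{round}(x(s)-x(t))$. ∎

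For continuous rules on the real line, a characterization is possible even if grades are not allowed to repeat.

**Corollary 10.** *Let $\varphi$ be a voting rule on $\mathbb R$ that is continuous off the diagonal. Then (2) holds for all matroids, all injective gradings and all independent sets if and only if*
$$\varphi(s,t)=u(s)-u(t)+c\cdot\operatorname{sgn}(s-t)$$
*for some $u:\mathbb R\to\mathbb R$ and $c\in\mathbb R$.*

*Proof.* Such a rule is ordinal on $P\times Q$ whenever $P$ and $Q$ are disjoint. Sufficiency therefore follows from (3) and Lemma 6.

For necessity, take disjoint dense sets $P,Q\subseteq\mathbb R$. Any labelling by $P$ and $Q$ can be perturbed to an injective grading. By continuity, the restriction of $-\varphi$ to $P\times Q$ is universal, and hence standard. By skew-symmetry, after interchanging $P$ and $Q$ if necessary, we may assume that its column differences take at most two values.

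For $q,q'\in Q$, the function $s\mapsto\varphi(s,q)-\varphi(s,q')$ is continuous on $\mathbb R\setminus\{q,q'\}$ and takes at most two values on $P$. It is therefore constant on every closed bounded interval avoiding $q$ and $q'$. By continuity, the same holds for all real $q,q'$.

It follows that $\varphi(x,y)+\varphi(y,z)+\varphi(z,x)$ is locally constant on the connected set $\{x>y>z\}$. Let $c$ be its value. The rule $\psi(s,t)=\varphi(s,t)-c\operatorname{sgn}(s-t)$ has sum zero around every triple, so $\psi(s,t)=\psi(s,0)-\psi(t,0)$. ∎

## 4 Proof of Theorems 1 and 2

### 4.1 The test matroids

An invertible real matrix $X$ with rows indexed by $A$ and columns indexed by $B$ defines a base pair in the column matroid of $(I\ \ X)$. Here $E_A$ is the support of $X$, and $E_B$ is the support of the inverse transpose $X^{-\top}$. Let $K$ be the base pair given by
$$X=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix},\qquad X^{-\top}=\begin{pmatrix}0&-1&1\\-1&0&1\\1&1&-1\end{pmatrix}.$$
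Its matroid is that of $K_4$, where $A$ is a path with edges $a_1,a_3,a_2$ in this order. Write $ijk$ for the matching $\{a_1b_i,a_2b_j,a_3b_k\}$. The perfect matchings of the two exchange graphs are
$$E_A:\ 123,\ 321,\ 132;\qquad E_B:\ 213,\ 231,\ 312.\tag{4}$$

Consider two base pairs $(A_1,B_1+b^*)$ and $(A_2+a^*,B_2)$ on disjoint ground sets, given by matrices $X_1$ and $X_2$. Let $b^*$ index the last column $\mathbf u$ of $X_1$, and let $a^*$ index the first row $\mathbf v^\top$ of $X_2$. Let $X_1'$ and $X_2'$ be the remaining parts of the matrices. The *splice* of the two pairs is the base pair $(A_1\cup A_2,B_1\cup B_2)$ given by
$$X=\begin{pmatrix}X_1&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\0&X_2\end{pmatrix}=\begin{pmatrix}X_1'&\mathbf u\mathbf v^\top\\0&X_2'\end{pmatrix},$$
where the identity blocks have orders $|A_2|$ and $|B_1|$, respectively. Its matroid is the 2-sum of the two matroids along $b^*$ and $a^*$.

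**Lemma 11.** *In each of the two exchange graphs, the perfect matchings of the splice are exactly the sets*
$$(N_1-ab^*)\cup(N_2-a^*b)+ab,$$
*where $N_1\ni ab^*$ and $N_2\ni a^*b$ are perfect matchings in the corresponding exchange graphs of the two factors.*

*Proof.* A perfect matching in the support of $X$ matches $B_1$ into $A_1$. Since $|A_1|=|B_1|+1$, it uses exactly one edge $ab\in A_1\times B_2$. This edge is present if and only if both $ab^*$ and $a^*b$ are present in the factors. The product formula shows that $X^{-\top}$ is built from $X_1^{-\top}$ and $X_2^{-\top}$ in the same way, so the argument also applies to $E_B$. ∎

We call $K$ a *1-pair*. A splice of $K$ with a $k$-pair, in either order, is a *$(k+1)$-pair*. A $k$-pair has rank $2k+1$. Its matroid is planar graphic, because gluing two planar graphs along an edge and deleting that edge preserves planarity.

We say that $w$ *fails on a $k$-pair* if some labelled $k$-pair has positive gap. The theorems follow from two lemmas. Distances between matrices are measured in the supremum norm.

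**Lemma 12.** *Every nonstandard $3\times3$ matrix fails on a $k$-pair for some $k\le3$.*

**Lemma 13.** *Let $\varepsilon\ge0$. If every $3\times3$ submatrix of $w$ is within $\varepsilon$ of a standard matrix, then $w$ is within $104\varepsilon$ of a standard function.*

We first derive the theorems.

*Proof of Theorem 1.* Lemma 6 gives $3\Rightarrow1$, and $1\Rightarrow2$ is trivial. If item 2 holds, then every $3\times3$ submatrix is standard by Lemma 12. Lemma 13 with $\varepsilon=0$ gives item 3. ∎

*Proof of Theorem 2.* Changing each weight by at most $\varepsilon$ changes the gap in rank $n$ by at most $2n\varepsilon$. Together with Lemma 6, this proves the upper bound.

For the lower bound we use a polyhedral error bound, in the spirit of Hoffman [11]. For a $3\times3$ matrix $W$, let $G(W)$ be the largest gap over the finitely many labelled $k$-pairs with $k\le3$. Constant labellings show that $G\ge0$. By Lemma 12, $G(W)=0$ implies that $W$ is standard.

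The function $G$ is a maximum of minima of finitely many linear forms. So $\mathbb R^{3\times3}$ is a finite union of polyhedral cones on each of which $G$ is linear. Fix a finite generating set for each cone. Let $C_0$ be the maximum of $\|V\|_\infty/G(V)$ over all these generators $V$ with $G(V)>0$.

Write $W=\sum_i\lambda_iV_i$, with $\lambda_i\ge0$, in terms of the generators of a cone containing $W$. Let $W_0$ be the sum of the terms with $G(V_i)=0$. Then $G(W_0)=0$, so $W_0$ is standard, and
$$\|W-W_0\|_\infty\le C_0\sum_i\lambda_iG(V_i)=C_0G(W).$$
Every $3\times3$ submatrix $W$ of $w$ has $G(W)\le7\operatorname{viol}(w)$. Lemma 13 now gives $\operatorname{dist}(w)\le728\,C_0\operatorname{viol}(w)$. ∎

### 4.2 Proof of Lemma 12

Failing on a $k$-pair is clearly preserved by equivalence and by permuting rows or columns. It is also preserved by negating or transposing the weight matrix. Indeed, swapping $b_1$ and $b_2$ interchanges the two exchange graphs of $K$, and each graph is symmetric under $a_i\leftrightarrow b_i$. Splicing acts on both graphs in the same way, and transposing a splice reverses the order of its factors. So the pairs of exchange graphs arising from $k$-pairs are closed under interchange and under transposition. We use these symmetries freely.

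The *diagonal sums* of a $3\times3$ matrix are the weights of the six bijections between its rows and columns.

**Claim 14.** *If the diagonal sums are $s_1\le\dots\le s_6$, then some labelling of $K$ that uses each label once has gap $s_4-s_3$.*

*Proof.* Consider the three bijections with sums $s_1,s_2,s_3$. The even bijections and the odd bijections have the same total weight. So if these three have the same parity, all six sums are equal and the claim is trivial.

Otherwise one of the three differs in parity from the other two. Renumber the columns to make it the identity. The other two are then transpositions with a common point. After renumbering rows and columns simultaneously, the three bijections are $123$, $321$ and $132$. Now apply (4). ∎

**Claim 15.** *If $h,y>0$ and $z>\max\{h,y\}$, then the matrix with rows $(h,y,0)$, $(h,z,0)$, $(0,0,0)$ has positive gap on a labelling of $K$ that uses each label once.*

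*Proof.* The diagonal sums are $h,h,y$ and $z,h+y,h+z$. Each of the last three exceeds each of the first three, so Claim 14 applies. ∎

We call a matrix *tight* if it has the form
$$W=\begin{pmatrix}\alpha&\beta&0\\\gamma&\delta&0\\0&0&0\end{pmatrix},\qquad\max\{\alpha,\delta,\alpha+\delta\}=\min\{\beta,\gamma,\beta+\gamma\}=:m.\tag{5}$$
By (4), the equality says that $K$ has gap zero when $a_i$ and $b_i$ have label $i$. The *derived row* of $W$ is $(\alpha+\gamma-m,\ \beta+\delta-m,\ 0)$. Its *derived column* is $(\alpha+\beta-m,\ \gamma+\delta-m,\ 0)^\top$.

**Claim 16.** *Suppose that a weight matrix with three columns contains the rows of a tight matrix $W$ and also its derived row $r$. In a labelled $k$-pair, let $a^*$ have label $r$. Then there is a labelled $(k+1)$-pair with the same gap whose first base is obtained by replacing $a^*$ with three elements, labelled by the three rows of $W$. The transposed statement holds for the derived column.*

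*Proof.* Take a copy of $K$. Label $a_1,a_2,a_3$ by the rows of $W$, and label $b_1,b_2$ by columns $1,2$. For each possible label $q$ of $b_3$, the matchings in (4) have the following weights.

| $q$ | weights in $E_A$ | weights in $E_B$ |
|---|---|---|
| 1 | $\alpha+\delta,\ \alpha+\delta,\ \alpha+\gamma$ | $\beta+\gamma,\ \beta+\gamma,\ \alpha+\gamma$ |
| 2 | $\alpha+\delta,\ \beta+\delta,\ \alpha+\delta$ | $\beta+\gamma,\ \beta+\delta,\ \beta+\gamma$ |
| 3 | $\alpha+\delta,\ \delta,\ \alpha$ | $\beta+\gamma,\ \beta,\ \gamma$ |

By (5), we have $\max\{\alpha,\delta\}\le m\le\min\{\beta,\gamma\}$. Hence in every line, the maximum on the left and the minimum on the right both equal $r(q)+m$.

Splice this copy with the given pair along $b^*=b_3$ and $a^*$. Fix a perfect matching $N_2\ni a^*b$ in either exchange graph of the given pair. In its extensions described by Lemma 11, the element $b$ takes the role of $b_3$ with $q=\ell(b)$. Thus the heaviest extension in the first graph, or the lightest in the second, has weight $w(N_2)+m$. Both sides of (1) change by $m$, and the gap is preserved. ∎

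Now let $W$ be a nonstandard $3\times3$ matrix. By Claim 14, we are done unless $s_3=s_4$. In that case, permuting and normalizing make $W$ tight.

Three symmetries preserve the form (5):

- Negating $W$ and swapping its first two columns replaces $m$ by $-m$.
- Swapping both the first two rows and the first two columns interchanges $\alpha$ with $\delta$, and $\beta$ with $\gamma$.
- Transposing interchanges only $\beta$ and $\gamma$.

We may therefore assume that $m\ge0$, $\delta\le\alpha$ and $\beta\le\gamma$. Then $\beta,\gamma\ge0$, and (5) becomes
$$m=\beta=\alpha+\max\{\delta,0\}.$$

**Case 1: $\delta>0$.** Here $\gamma\ge\beta=\alpha+\delta\ge2\delta$, and the derived row is $(\gamma-\delta,\delta,0)$. Take it together with the rows $(\gamma,\delta,0)$ and $(0,0,0)$ of $W$. After a column swap, Claim 15 applies with $(h,y,z)=(\delta,\gamma-\delta,\gamma)$. By Claim 16, $W$ fails on a 2-pair.

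**Case 2: $\delta\le0$.** Here $m=\alpha=\beta$. We have $\alpha>0$, since otherwise the first and third rows are equal. Put $v(y)=(\alpha,y,0)^\top$. The columns of $W$ are $v(\gamma)$, $v(\delta)$ and $\mathbf 0$, where $\delta\le0<\alpha\le\gamma$. The derived column is $v(\gamma+\delta-\alpha)$.

Negate $W$, swap its first and third rows, add $\alpha$ to the first two columns, and swap these columns. This replaces $(\gamma,\delta)$ by $(\alpha-\delta,\alpha-\gamma)$. It preserves the above form and changes the sign of $\gamma+\delta-\alpha$. So we may assume $\gamma+\delta\ge\alpha$.

Suppose first that $\gamma+\delta>\alpha$. The transpose of Claim 15 applies to the columns $v(\gamma+\delta-\alpha)$, $v(\gamma)$ and $\mathbf 0$, because
$$\gamma>\alpha\quad\text{and}\quad\gamma>\gamma+\delta-\alpha>0.$$
By Claim 16, $W$ fails on a 2-pair.

Suppose finally that $\gamma+\delta=\alpha$. If $\delta=0$, the rows of $W$ are $(\alpha,\alpha,0)$, $(\alpha,0,0)$ and $(0,0,0)$, so $W$ is ordinal. Hence $\delta<0$ and $\gamma>\alpha$. The derived column of $W$ is $v(0)$. The matrix $W'$ with columns $v(\gamma),v(0),\mathbf 0$ is also tight, and its derived column is $v(\gamma-\alpha)$.

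By the transpose of Claim 15, the columns $v(\gamma-\alpha),v(\gamma),\mathbf 0$ give a 1-pair with positive gap in which each of them is used once. Claim 16 for $W'$ removes the label $v(\gamma-\alpha)$ and gives a 2-pair that uses $v(0)$ exactly once. Claim 16 for $W$ removes that label too. Thus $W$ fails on a 3-pair. ∎

### 4.3 Proof of Lemma 13

If $|P|\le2$ or $|Q|\le2$, then $w$ is two-class, so assume otherwise. Call three numbers *$\lambda$-separated* if all their pairwise distances exceed $\lambda$. Put $\eta=4\varepsilon$ and $\theta=2\eta$.

**Case 1: some row or column difference takes three $\theta$-separated values.** By transposing, we may assume that $d=w(p,\cdot)-w(p',\cdot)$ does so on $q_1,q_2,q_3$. Fix another row $p''$, and put $e=w(p'',\cdot)-w(p,\cdot)$.

We first show that, on any three columns where $d$ is $\eta$-separated, one of the functions $e$ and $e+d$ varies by at most $\eta$. Take a standard matrix within $\varepsilon$ of the submatrix on these columns and the rows $p,p',p''$. In this standard matrix, the difference of rows $p$ and $p'$ takes three distinct values. So the matrix is neither ordinal nor equivalent to one with at most two distinct columns. It is therefore equivalent to a matrix with two distinct rows, and its row $p''$ differs by a constant from row $p$ or from row $p'$. This gives the assertion.

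Interchanging $p$ and $p'$ if necessary, assume that $e$ varies by at most $\eta$ on $\{q_1,q_2,q_3\}$. Let $q$ be any other column. The value $d(q)$ is within $\eta$ of at most one $d(q_i)$, so $d$ is $\eta$-separated on some triple $\{q,q_i,q_j\}$. The values of $e+d$ at $q_i$ and $q_j$ differ by more than $\theta-\eta=\eta$. Hence it is $e$ that varies by at most $\eta$ on this triple, and $|e(q)-e(q_1)|\le2\eta$.

Thus every row is within $2\eta$ of row $p$ or row $p'$ plus a constant. So $w$ is within $8\varepsilon$ of a two-class function.

**Case 2: no row or column difference takes three $\theta$-separated values.** Normalize $w$ at any entry. Every row or column difference, and in particular every row or column, now takes the value 0. It therefore has the following property:
$$\text{any two of its values of absolute value greater than }\theta\text{ differ by at most }\theta.\tag{6}$$

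If $\|w\|_\infty\le13\theta=104\varepsilon$, we are done. Otherwise, negating $w$ if necessary, choose an entry $c=w(p_1,q_1)>13\theta$. We show that every entry $x=w(p,q)$ is within $3\theta$ of $\{0,c,-c\}$. We may assume $|x|>2\theta$.

If $|w(p,q_1)|>\theta$ or $|w(p_1,q)|>\theta$, then two applications of (6) give $|x-c|\le2\theta$. Otherwise, consider the difference of rows $p_1$ and $p$. Its values at $q_1$ and $q$ are within $\theta$ of $c$ and $-x$, respectively, so both exceed $\theta$ in absolute value. By (6), $|x+c|\le3\theta$.

We can therefore round $w$ to a function $u$ with values in $\{0,c,-c\}$ and $\|w-u\|_\infty\le3\theta$. Three distinct values of a row or column difference of $u$ would have pairwise distances at least $c$. The corresponding values for $w$ would have pairwise distances at least $c-12\theta>\theta$, contrary to the assumption of this case. By Lemma 5, $u$ is ordinal. ∎

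**Remark 17.** The 2-sums are needed. The $3\times3$ identity matrix is nonstandard, but its diagonal sums are $0,0,1,1,1,3$. So no labelling of $K$ with distinct labels has positive gap. A labelling with a repeated row or column label only involves a two-class submatrix, and has no positive gap either.

**Remark 18.** The factor 2 in Theorem 2 is best possible. For $k\ge2$, take the base pair of rank $k+1$ given by
$$X=\begin{pmatrix}I_k&\mathbf 1\\\mathbf 1^\top&k-1\end{pmatrix}.$$
The upper left block of $X^{-\top}$ is $I_k-\mathbf 1\mathbf 1^\top$, which has zero diagonal. Let $w(a_ib_j)=[i\ne j]$ for $i,j\le k$, and let $w=\frac12$ on the last row and column. Perfect matchings weigh at most 1 in $E_A$ and at least $k$ in $E_B$. Thus $\operatorname{viol}(w)\ge(k-1)/(k+1)$, while $\operatorname{dist}(w)\le\frac12$.

## 5 Preferences with ties

As in [9], the proof of Theorem 3 uses integral dual solutions for weighted matching. Their parities tell us how to break ties in each exchange graph, and an averaging argument reconciles the two choices.

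*Proof of Theorem 3.* For each indifference class $L$, choose a smaller one of the sets $L\cap A$ and $L\cap B$. Let $Z$ be the union of the chosen sets. Then $|Z|=t$, and each tied pair in $A\times B$ has exactly one end in $Z$.

For $\sigma\in\{1,-1\}^Z$, let $w_\sigma(ab)=\sigma(z)$ if $ab$ is a tied pair with end $z\in Z$, and let $w_\sigma(ab)=w(ab)$ otherwise. Let $F(\sigma)$ be the maximum $w_\sigma$-weight of a perfect matching in $E_A$, and let $H(\sigma)$ be the minimum in $E_B$. Write $F_0$ and $H_0$ for the corresponding values for $w$.

Moving each $z\in Z$ to the top or the bottom of its class gives a linear order $\prec'$ with $w_\sigma(ab)=2[a\prec'b]-1$. By Proposition 4(c),
$$F(\sigma)\ge H(\sigma)\quad\text{for every }\sigma.\tag{7}$$

**Claim 19.** *There are $\sigma,\tau\in\{1,-1\}^Z$ with $F(\sigma)+F(-\sigma)\le2F_0$ and $H(\tau)+H(-\tau)\ge2H_0$.*

*Proof.* By the duality theorem for weighted bipartite perfect matching [16], there is $\pi:A\cup B\to\mathbb Z$ with total $F_0$ such that $\pi(a)+\pi(b)\ge w(ab)$ on $E_A$. Put $s(x)=1$ if $\pi(x)$ is odd, and $s(x)=-1$ if it is even. Let $\sigma$ be the restriction of $s$ to $Z$, and let $\pi^\pm=\pi\pm s/2$.

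We check that $\pi^\pm(a)+\pi^\pm(b)\ge w_{\pm\sigma}(ab)$ for each $ab\in E_A$. Write $j=\pi(a)+\pi(b)$.

- If $j$ is odd, the left side equals $j$. This suffices for an untied pair. For a tied pair, $j\ge0$ implies $j\ge1$.
- If $j$ is even, then $s(a)=s(b)$ and the left side equals $j\pm s(a)$. For an untied pair, parity gives $j\ge w(ab)+1$. For a tied pair, $j\ge0$ and $w_{\pm\sigma}(ab)=\pm s(a)$.

So $F(\pm\sigma)$ is at most the total of $\pi^\pm$, and these two totals add up to $2F_0$. The same argument on $E_B$, with the inequalities reversed, gives $\tau$. ∎

A perfect matching has one edge at each element of $Z$. Hence (7) implies, for any sign vectors $\sigma'$ and $\tau'$,
$$F(\sigma')\ge H(\sigma')\ge H(\tau')-2\,|\{z\in Z:\sigma'(z)=-1,\ \tau'(z)=1\}|.$$
Add this over the four choices $\sigma'=\pm\sigma$ and $\tau'=\pm\tau$. Each $z$ is counted exactly once, so Claim 19 gives $4F_0\ge4H_0-2t$. Since the gap $H_0-F_0$ is an integer, it is at most $\lfloor t/2\rfloor$.

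For tightness, order the elements of $K$ as follows, where $\sim$ denotes a tie:
$$b_1\prec a_1\sim b_3\prec a_3\sim b_2\prec a_2,\qquad w=\begin{pmatrix}-1&1&0\\-1&-1&-1\\-1&0&-1\end{pmatrix}.\tag{8}$$
The matchings in (4) have weights $-3,-2,-2$ in $E_A$ and $-1,-1,-1$ in $E_B$. So $t=2$ and the gap is 1.

Suppose that we have a $k$-pair with $t=2k$ and gap $k$, whose unique best element $a^*$ lies in its first base. Splice a new copy of (8) with it along $b^*=b_1$ and $a^*$, and rank all new elements above all old ones. In Lemma 11, the edges $ab^*$, $a^*b$ and $ab$ then all have weight $-1$. The combined matching thus has weight $w(N_1)+w(N_2)+1$, so the gaps add. The new pair has $t=2k+2$ and gap $k+1$, and its unique best element is again in its first base. The result follows by induction. ∎

By (3), the bound extends to independent sets. For the majority rule of a weak order,
$$\operatorname{vote}(I,J)+\operatorname{vote}(J,I)\le\lfloor t/2\rfloor,$$
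where $t$ is the maximum number of disjoint tied pairs between $I\setminus J$ and $J\setminus I$. The smallest of our tight examples already separates popularity from defendability.

**Example 20.** On the first side, take one agent with the matroid of $K$ and the order (8). On the second side, take three agents, where agent $i$ may hold at most one element of $\{a_i,b_i\}$. Agents 1 and 2 prefer $b_i$ to $a_i$, and agent 3 is indifferent. All agents use the majority rule.

The total of $\operatorname{vote}(B,A)$ is $-1+2=1$, so $A$ is not defendable.

To see that $A$ is popular, take a common independent set $J$ and a feasible pairing $N$ for $(A,J)$ for the first agent. This pairing covers $J\setminus A$. The total vote for $A$ is
$$2(3-|J|)+\sum_{ab\in N}\bigl(-w(ab)-[b\ne b_3]\bigr).$$
The only edge of $E_A$ with a negative summand is $a_3b_2$, which contributes $-1$. So a negative total requires $|J|=3$ and $a_3b_2\in N$. In that case $a_2\notin J$, and $N$ must cover $a_2$ by the edge $a_2b_3$, which contributes $1$. Hence the total is never negative.

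## 6 Conclusion

When labels may repeat, the exchange inequality holds in all matroids only for weights covered by the multiple exchange theorem or by the theorem of Csáji, Király and Yokoi. All other weights are detected by 2-sums of at most three copies of $K_4$. For majority voting, this gives the exact class of partial orders that can serve as grades, and a tight bound on the violation caused by ties. These results concern the comparison of two solutions. They do not give the existence of popular solutions, which is NP-hard to decide with ties even for bipartite matchings [1].

Two questions remain open. First, Theorem 1 does not classify the individual square matrices that satisfy (1) when every label must be used exactly once. Second, for two-class functions, the proof of Lemma 6 gives perfect matchings of *equal* weight in $E_A$ and $E_B$. Do such matchings always exist for a linear order?
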